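# The Complexity of Step-Bounded Multi-objective Robust Strategy Synthesis for Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective robust synthesis for interval Markov decision processes (IMDPs) asks for one strategy that meets several bounds under every resolution of the uncertainty. Hahn, Hashemi, Hermanns, Lahijanian and Turrini proved this problem PSPACE-hard. We determine its complexity for finite step bounds and exact thresholds, with randomised history-dependent strategies and a history-dependent nature. With three or more objectives, it is 2EXPTIME-complete for binary step bounds and EXPTIME-complete for unary ones. Hardness holds even if all uncertain transitions are coin tosses with one prescribed non-degenerate interval. With two objectives, the problem is EXPSPACE-complete and PSPACE-complete, respectively.

## 1 Introduction

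*Interval Markov decision processes* (IMDPs) [10] describe controlled stochastic systems whose transition probabilities are known only up to intervals. A strategy picks the actions, and an adversarial *nature* picks, at each step, a distribution within the intervals. A designer usually has several requirements at once, such as finishing a task before a deadline with high probability while keeping the expected cost low. A strategy is *robust* if it meets all of them against every nature.

Hahn et al. [11, 12] formalised this synthesis problem for reachability and reward predicates with finite or infinite step bounds. They proved it PSPACE-hard, and the conclusion of [11] asks for an upper bound. Their lower bound is inherited from ordinary MDPs [17]. It needs a growing number of targets and makes no use of the intervals.

In this paper, we raise the lower bound to 2EXPTIME-hardness with only three objectives. We also prove matching upper bounds for queries whose step bounds are all finite. For such queries, the problem is complete for the following classes.

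| Objectives | Unary step bounds | Binary step bounds |
|---|---|---|
| two | PSPACE | EXPSPACE |
| any fixed number $\ge 3$, or unrestricted | EXPTIME | 2EXPTIME |

For comparison, time polynomial in the model and the step bound suffices for one objective on an IMDP, by backward induction. It also suffices for any fixed number of objectives on an ordinary MDP, by linear programming [7, 9]. By the time hierarchy theorem, no such algorithm exists for three objectives on IMDPs.

The lower bounds rest on the fact that nature may attack each objective differently. With three objectives, this lets us compose piecewise linear functions, so that a constant number of extra steps doubles the length of a simulated computation. With two objectives, a monotonicity property keeps the Pareto curve small enough to be handled in space polynomial in the step bound.

**Related work.** Earlier work concerns either neighbouring models or the techniques that we use.

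Regarding models, multi-objective turn-based stochastic games are PSPACE-hard, and undecidable for deterministic strategies [6]. They are decidable for two objectives in stopping games [3], and their reachability Pareto sets can be approximated [1]. In these games the controller sees the opponent's moves, whereas in an IMDP it sees only their random outcomes. For robust MDPs, feasibility under several constraints is NP-hard with rectangular uncertainty [15]. A single discounted objective is undecidable with non-rectangular static uncertainty [19]. The closest result on finite horizons is due to Balaji et al. [2]: finding an optimal first action in an MDP with a binary horizon is EXPTIME-complete.

Regarding techniques, our register programs are modelled on the iterated straight-line programs of [2], with functions in place of numbers. Hiding a computation in a greedy expansion goes back to Karloff and Ruzzo [14]. Our doubling step is in the spirit of Fischer and Rabin [8], and of Hartman's composition of differences of convex functions [13]. Testing an equality by contact with a parabola resembles the zero-variance test of [16]. The upper bounds use the sequence form [18], the supermodularity of probability intervals [4], and Topkis's monotonicity argument [20].

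**Structure of the paper.** Section 2 fixes the model. Section 3 defines the queries and states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Mathematical Preliminaries

Vectors are ordered componentwise. We write $\vee$, $\wedge$ and $\odot$ for the componentwise maximum, minimum and product. The *downward closure* of $G\subseteq\mathbb R^n$ is $G-\mathbb R^n_{\ge0}$. The *support function* of a compact set $G$ is $h(w)=\max_{v\in G}w\cdot v$, for $w\ge0$. Input numbers are rational and, except for unary step bounds, written in binary.

### 2.1 Interval Markov Decision Processes

**Definition 1 (IMDP).** An IMDP $\mathcal M=(S,\bar s,\mathcal A,I)$ has finite sets $S$ of states and $\mathcal A$ of actions, and an initial state $\bar s$. Each state enables at least one action. For $a$ enabled in $s$, each $I(s,a,s')$ is either $\{0\}$ or a closed interval in $(0,1]$. In the latter case $s'$ is a *successor*. The set $\mathcal H_s^a$ of distributions $\mathfrak h$ with $\mathfrak h(s')\in I(s,a,s')$ for all $s'$ must be non-empty.

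A *path* is a sequence $s_0a_0s_1a_1\cdots$ that starts in $\bar s$ and follows enabled actions and successors. Its length is its number of actions.

**Definition 2 (Strategy and Nature).** A *strategy* $\sigma$ maps each finite path to a distribution over the actions enabled in its last state $s$. A *nature* $\pi$ maps each such path and each enabled action $a$ to an element of $\mathcal H_s^a$. Together they induce a measure $\Pr^{\sigma,\pi}$ with expectation $\mathbb E^{\sigma,\pi}$.

Thus a strategy observes states and actions, but not the distributions that nature selects. For a vector $z$ indexed by the successors, let

$$C_s^a(z)=\min_{\mathfrak h\in\mathcal H_s^a}\mathfrak h\cdot z .$$

This function is monotone, concave and positively homogeneous.

For $0<\underline p\le\overline p<1$, a *$[\underline p,\overline p]$-coin* is a state with one action and two successors, whose intervals are $[\underline p,\overline p]$ and $[1-\overline p,1-\underline p]$.

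## 3 Step-Bounded Robust Strategy Synthesis for IMDPs

### 3.1 Multi-objective Queries

**Definition 3 (Step-Bounded Query).** Let $\sim$ be $\le$ or $\ge$, and let $j\in\mathbb N$.

- A strategy satisfies $[T]^{\le j}_{\sim b}$ if, for every nature, the probability of visiting $T\subseteq S$ within $j$ steps is $\sim b$.
- For $\mathtt r\colon S\times\mathcal A\to\mathbb Q$, it satisfies $[\mathtt r]^{\le j}_{\sim b}$ if, for every nature, the expected reward of the first $j$ steps is $\sim b$.

A *step-bounded query* is a tuple of $n$ such predicates. It is *satisfiable* if one strategy satisfies all of them.

Let $k$ be the largest step bound. After negating the upper bounds, predicate $i$ reads $\min_\pi\mathbb E^{\sigma,\pi}[X_i]\ge b_i$, where $X_i$ is a function of the first $k$ steps.

Let $\xi$ be a path of length at most $k$. The *guarantee vector* of $\sigma$ at $\xi$ lists these $n$ minima for the process continued from $\xi$. Let $G_\xi$ be the set of all guarantee vectors at $\xi$, and let $A_\xi$ be its downward closure. We call $A_{\bar s}$ the *achievable set*. The query is satisfiable iff $b\in A_{\bar s}$.

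**Lemma 1.** *If $\xi$ has length $k$, then $G_\xi=\{X(\xi)\}$. If $\xi$ is shorter and ends in $s$, then $G_\xi$ consists of the vectors $v$ with*

$$v_i=\sum_a\lambda_a\,C_s^a\big((v_i^{a,s'})_{s'}\big)\qquad(1\le i\le n),$$

*where $\lambda$ is a distribution over the enabled actions and $v^{a,s'}\in G_{\xi as'}$. Each $G_\xi$ is compact and each $A_\xi$ is convex.*

**Example 1.** Let a $[\frac13,\frac23]$-coin lead to absorbing states $t$ and $u$, and ask for lower bounds on reaching each of them. The only guarantee vector is $(\frac13,\frac13)$, although the two probabilities sum to $1$ under every nature. ◊

### 3.2 Complexity of Robust Strategy Synthesis

Our main result is the following.

**Theorem 1.** *Consider satisfiability of step-bounded queries with $n$ predicates on IMDPs.*

1. *For each fixed $n\ge3$, and for unrestricted $n$, the problem is EXPTIME-complete with unary step bounds and 2EXPTIME-complete with binary step bounds.*
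2. *For $n=2$, it is PSPACE-complete with unary step bounds and EXPSPACE-complete with binary step bounds.*

*The lower bounds hold for absorbing targets and queries of the form*

$$\big([T_1]^{\le k}_{\ge1/3},\dots,[T_{n-1}]^{\le k}_{\ge1/3},[T_n]^{\le k}_{\le1/3}\big).\tag{1}$$

*For any fixed rationals $0<\underline p<\overline p<1$, the lower bounds in part 1 hold even if every state with an uncertain transition is a $[\underline p,\overline p]$-coin.*

Call an IMDP *acyclic* if its only cycles are the loops of absorbing states.

**Corollary 1.** *On acyclic IMDPs, robust synthesis for reachability predicates without step bounds is PSPACE-complete for two predicates and EXPTIME-complete for three or more.*

The difference between two and three objectives also appears in the geometry.

**Theorem 2.** *For two step-bounded predicates, the achievable set has at most $\big(|\mathcal A||S|(2|S|^2)^{|S|}\big)^k$ vertices. For three reachability predicates and infinitely many $k$, there are IMDPs with $O(1)$ states and actions, and numbers of $O(\log k)$ bits, whose achievable sets have $2^{2^{\Omega(k)}}$ vertices.*

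The upper bounds of Theorem 1 come from the next statement.

**Proposition 1.** *A step-bounded query can be decided in time $(|S||\mathcal A|)^{O(k)}2^{O(|S|)}$ times a polynomial in $k$ and the input size. For two predicates, it can be decided in space polynomial in $k$ and the input size.*

**Remark 1.** In [11], a weighted-sum algorithm is stated to decide synthesis queries in time exponential in the model size, the step bounds and $n$. We do not rely on that statement, for two reasons. Its argument identifies the worst case of a weighted sum with the weighted sum of the worst cases, which fails in Example 1. It also takes an exponential bound on the number of faces from ordinary MDPs, which fails for IMDPs by Theorem 2.

### 3.3 Computing with Support Functions

The lower bounds pass through an intermediate model whose registers hold functions on $[-1,1]^m$. Here $m\in\{1,2\}$, and the variables are called $x$ and $y$.

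**Definition 4 (Register Program).** *Terms* are built from registers and rational affine functions by the following operations:

- **(P1)** $\alpha f+\alpha'f'$, for rationals $\alpha,\alpha'\ge0$;
- **(P2)** $\max(f,f')$;
- **(P3)** $\min_x f$ or $\min_y f$, where the variable ranges over $[-1,1]$;
- **(P4)** only if $m=1$, and for rational $0<\alpha<1$,
$$(f\,\square_\alpha f')(x)=\min\{f(x')+f'(x'')\mid x',x''\in[-1,1],\ \alpha x'+(1-\alpha)x''=x\}.$$

A *program* gives each register a rational affine initial value and two terms, its *first rule* and its *second rule*. The *$(t_1,t_2)$-run* updates all registers simultaneously, $t_1$ times by the first rules and then $t_2$ times by the second rules.

A *test* consists of a program, numbers $t_1,t_2$ written in binary, a register $f$, a rational point $z^*\in[-1,1]^m$ and a rational $\vartheta$. All registers must take values in $[-2,2]$ throughout the run. The test *succeeds* if $f(z^*)\ge\vartheta$ at the end.

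An IMDP can run such a program with one objective more than there are variables.

**Proposition 2.** *From a test with $m$ variables, one can compute in polynomial time an IMDP and a query of the form (1), with $n=m+1$ and absorbing targets, that is satisfiable iff the test succeeds. The step bound is $t_1+t_2+1$ times a factor polynomial in the size of the program, plus two. If $m=2$, all uncertain states can be taken to be coins with any prescribed non-degenerate rational interval in $(0,1)$.*

We use one-tape Turing machines in the following *normal form*. The machine starts in cell $1$ of a blank tape and never moves left of that cell. Branching steps are binary and change only the control state. To accept, the machine erases its tape, and in a last step its head marker disappears. To reject, it idles forever.

**Proposition 3.** *Let $\mathcal T$ be a machine in normal form that accepts or rejects within $N-2$ steps on every branch, where $N\ge4$. There is a test that succeeds iff $\mathcal T$ accepts, with the following parameters:*

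1. *$m=2$ and $(t_1,t_2)=(H-1,2H)$, if $\mathcal T$ is deterministic and $N=2^H$;*
2. *$m=1$ and $(t_1,t_2)=(N,N^2)$, if $\mathcal T$ is alternating.*

*Apart from $t_1$ and $t_2$, the test is computable in polynomial time from $\mathcal T$ alone.*

## 4 Concluding Remarks

We have determined the complexity of exact step-bounded robust synthesis for IMDPs for every number of objectives from two upwards. The lower bounds apply also to the general problem of [11], which allows infinite step bounds. The upper bounds need finite step bounds or, for reachability, an acyclic model.

In the hard three-objective instances, the margin between the two answers is doubly exponentially small in $k$. Our results therefore do not rule out cheaper approximation algorithms.

## Appendix A. Proofs

### A.1 Guarantee Vectors and the Time Bound

*Proof of Lemma 1.* Fix $\sigma$ and $i$. Nature's choices after different extensions $\xi as'$ are independent of each other and of its choices at $\xi$. Its minimum therefore satisfies the displayed recursion with $\lambda=\sigma(\xi)$. The continuations of $\sigma$ after different extensions can also be chosen independently. This proves the description of $G_\xi$, and compactness follows by induction.

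Let $A_{\xi a}$ be the downward closure of the set of vectors $\big(C_s^a((v_i^{s'})_{s'})\big)_i$ with $v^{s'}\in A_{\xi as'}$. By induction and concavity of $C_s^a$, this set is convex. By monotonicity of $C_s^a$, the set $A_\xi$ is the convex hull of $\bigcup_aA_{\xi a}$. ∎

*Proof of Proposition 1, time bound.* We set up a linear program. For all paths $\xi$ of length less than $k$, with last state $s$, all enabled $a$, successors $s'$, vertices $\mathfrak h$ of $\mathcal H_s^a$ and indices $i$, require

$$\lambda_{\xi a}\ge0,\qquad\sum_a\lambda_{\xi a}=\lambda_\xi,\qquad\lambda_{\xi as'}=\lambda_{\xi a},$$

$$u^i_\xi=\sum_au^i_{\xi a},\qquad u^i_{\xi a}\le\sum_{s'}\mathfrak h(s')\,u^i_{\xi as'}.$$

Require also $\lambda_{\bar s}=1$, and $u^i_\xi=\lambda_\xi X_i(\xi)$ for paths of length $k$.

The feasible $\lambda$ are exactly those in which $\lambda_\xi$ is the product of the probabilities that some strategy $\sigma$ gives to the actions of $\xi$. By backward induction, the largest feasible $u^i_\xi$ is then $\lambda_\xi$ times the $i$-th guarantee of $\sigma$ at $\xi$. So the query is satisfiable iff the system is feasible together with $u^i_{\bar s}\ge b_i$ for all $i$.

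At a vertex of $\mathcal H_s^a$, all coordinates but at most one are interval endpoints. There are thus at most $|S|2^{|S|}$ vertices. Polynomial-time linear programming gives the bound. ∎

The proof also shows that the achievable set is a polyhedron.

### A.2 Two Predicates

*Proof of Theorem 2, upper bound.* Fix $\xi$ and $a$, with successors $s_1,\dots,s_l$, and write $C=C_s^a$. Suppose that $A_{\xi as_j}$ has $\nu_j$ vertices. Its maximal points form the graph of a decreasing piecewise linear function $\psi_j$ on a compact interval $Z_j$, which may be a single point. Put $Z=\prod_jZ_j$ and $\psi(z)=(\psi_j(z_j))_j$. Then $A_{\xi a}$ is the downward closure of the image of $Z$ under

$$V(z)=\big(C(z),C(\psi(z))\big).$$

*Cells.* A minimising distribution for $C(z)$ is found greedily. Start from the lower bounds, and hand out the remaining mass in increasing order of $z_j$, respecting the upper bounds. Hence $C$ is linear on the vectors whose coordinates have a given order.

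The breakpoints of the $\psi_j$ cut $Z$ into *boxes*. The equations $z_i=z_j$ and $\psi_i(z_i)=\psi_j(z_j)$ cut each box into polytopes on which $V$ is affine. Call the vertices of these polytopes *corners*. Each corner is the unique solution of $l$ out of at most $l^2+l$ equations, counting the sides of the box. So a box has at most $(2l^2)^l$ corners.

*Supermodularity.* Let $\underline I(Y)$ and $\overline I(Y)$ be the sums of the lower and upper bounds over $Y\subseteq\{1,\dots,l\}$. The greedy distribution gives each set $Y=\{j\mid z_j>t\}$ the mass

$$\mathrm{low}(Y)=\underline I(Y)+\max\big(0,\ 1-\overline I(\{1,\dots,l\})+(\overline I-\underline I)(Y)\big).$$

A convex function of a non-negative additive set function is supermodular, so $\mathrm{low}$ is supermodular. For $t_0\le\min_jz_j$ we have

$$C(z)=t_0+\int_{t_0}^\infty\mathrm{low}(\{j\mid z_j>t\})\,dt.$$

It follows that $C(z\vee z')+C(z\wedge z')\ge C(z)+C(z')$. The map $\psi$ exchanges $\vee$ and $\wedge$. Therefore $\Theta_\lambda(z)=\lambda C(z)+C(\psi(z))$ satisfies the same inequality for each $\lambda>0$.

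Let $z$ maximise $\Theta_\lambda$ and let $z'$ maximise $\Theta_{\lambda'}$, where $\lambda<\lambda'$. Monotonicity of $C$ and supermodularity give

$$\Theta_{\lambda'}(z\vee z')-\Theta_{\lambda'}(z')\ \ge\ \Theta_\lambda(z\vee z')-\Theta_\lambda(z')\ \ge\ \Theta_\lambda(z)-\Theta_\lambda(z\wedge z')\ \ge\ 0.$$

So $z\vee z'$ also maximises $\Theta_{\lambda'}$.

*Counting.* Each vertex of $A_{\xi a}$ is the unique maximiser for some weight vector $(\lambda,1)$ with $\lambda>0$. Take the vertices in increasing order of $\lambda$. By the previous paragraph, they have preimages under $V$ that form an increasing chain. Such a chain is covered by at most $\sum_j\nu_j$ boxes.

If a box contains a maximiser of $\Theta_\lambda$, then one of its corners is a maximiser, and $V$ maps that corner to the corresponding vertex. Hence $A_{\xi a}$ has at most $(2l^2)^l\sum_j\nu_j$ vertices, all of them images of corners. Every vertex of $A_\xi$ is a vertex of some $A_{\xi a}$, so the bound follows by induction. ∎

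*Proof of Proposition 1, space bound.* Let $Y_t$ be a string that lists the sorted vertices of $A_\xi$ for all paths $\xi$ of length $t$. Coordinates are stored as fractions, not necessarily reduced. The string $Y_k$ can be produced in space polynomial in $k$ and the input size.

We describe a transducer from $Y_{t+1}$ to $Y_t$. A *candidate* for $\xi$ is given by an action, a box and $l$ of the equations above. Solve these equations by Cramer's rule. Discard the candidate unless there is a unique solution and it lies in the box. Otherwise evaluate $V$ there by the greedy rule. A candidate's value is a vertex of $A_\xi$ iff it is not dominated by a convex combination of at most two candidate values different from it. We test this, remove duplicates and sort, by looping over candidates.

A candidate is named by $\mathrm{poly}(|\mathcal M|,\log|Y_{t+1}|)$ bits. With determinants expanded by the Leibniz formula, its value and the tests are computed by formulas of depth $\mathrm{poly}(|S|)$ over integer addition, subtraction, multiplication and comparison. Each of these operations needs space logarithmic in the length of its operands. The transducer therefore works in space $\mathrm{poly}(|\mathcal M|,k,\log|Y_{t+1}|)$.

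Each new numerator and denominator is a sum of $2^{\mathrm{poly}(|S|)}$ signed products of $\mathrm{poly}(|S|)$ integers from $Y_{t+1}$ and $\mathcal M$. So the largest bit length, counting the integers of $\mathcal M$, grows by a factor $\mathrm{poly}(|S|)$ per level. Together with the vertex bound, this shows that $\log|Y_t|$ is polynomial in $k$ and the input size.

Compose the $k$ transducers, recomputing each intermediate bit when it is requested. The composition runs in polynomial space. Finally, test whether $b$ is dominated by a convex combination of at most two points of $Y_0$. ∎

### A.3 From Programs to IMDPs

*Proof of Proposition 2.* The proof has four steps.

**Step 1: one rule and one operation per register.** By recursion on the terms, compute a number $\Lambda$ that bounds the absolute value of every rule on registers bounded by $2$. Add two clock registers that hold, before round $j$,

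$$o_1=(t_1-j)(1+x),\qquad o_2=(j-t_1-1)(1+x).$$

They are updated by adding fixed affine functions. If $j\le t_1$, then $\min_xo_1=0$ and $\min_xo_2\le-2$. If $j>t_1$, the roles are exchanged. The two rules $E_1,E_2$ of a register can thus be replaced by the single rule

$$\max\big(E_1+\Lambda\min_xo_1,\ E_2+\Lambda\min_xo_2\big).$$

Add an output register with rule $f-\vartheta$, and run one more round.

Next, turn each affine leaf into a register that copies itself. Pad all terms with copy operations until their leaves have a common depth $\Delta$. Give each inner node below the root its own register, with initial value $0$. Then $\Delta$ new rounds simulate one old round.

Now every register has one rule, which applies one operation to registers. We must decide whether the output register is non-negative at $z^*$ after $t^*=\Delta(t_1+t_2+1)$ rounds. The bound $2$ is not needed any further.

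**Step 2: basic gadgets.** For now, give each state a payoff $\Phi(s)\in\mathbb Q^n$, and let $X$ be the payoff of the state occupied at the horizon. Then $G_\xi$ depends only on the last state and on the remaining time. An absorbing state has its payoff as its only guarantee vector.

Consider two branches whose guarantee vectors $v,v'$ lie in a known box, with support functions $h,h'$. By Lemma 1, the following can be realised up to a known positive rational factor. The factor can be lowered at will by diverting probability to an absorbing state of payoff $0$. In particular, the factors of two branches can be made equal.

- **(G1)** A chance state gives $\alpha v+\alpha'v'$, with support function $\alpha h+\alpha'h'$. With an absorbing second branch, this adds any constant vector.
- **(G2)** A state with two actions gives the convex combinations of $v$ and $v'$, with support function $\max(h,h')$.
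- **(G3)** Fix a coin interval $[\underline p,\overline p]$. For each coordinate $i$, let $J_i$ be one of $\{\underline p\}$, $\{\overline p\}$ and $[\underline p,\overline p]$. We can realise the vector with coordinates $\min_{p\in J_i}(pv_i+(1-p)v'_i)$. Its support function is
$$\min_{p\in J_1\times\dots\times J_n}\ h(p\odot w)+h'\big((\mathbf 1-p)\odot w\big).\tag{2}$$

To realise (G3), add a constant vector $u$ to the first branch and join the branches by the coin. If $J_i=\{\underline p\}$, take $u_i$ so large that always $v_i+u_i\ge v_i'$. Nature's minimum in coordinate $i$ is then attained at $\underline p$. If $J_i=\{\overline p\}$, take $u_i$ correspondingly negative. Otherwise take $u_i=0$. Finally, remove the constant $\underline pu_i$ or $\overline pu_i$ by (G1).

For (2), note that the weighted sum of the new coordinates is monotone in $(v,v')$. By the convexity statement of Lemma 1, its maximum is unchanged if $v$ and $v'$ range over the convex hulls of their sets. The minimax theorem for bi-affine functions on compact convex sets now gives (2).

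**Step 3: running the program.** If $m=2$, use the prescribed coin. If $m=1$, start from the $[\frac13,\frac23]$-coin. Put $R=\overline p/\underline p>1$ and

$$w(z)=\Big(1+\tfrac{R-1}2(1+z_1),\ \dots,\ 1+\tfrac{R-1}2(1+z_m),\ 1\Big).$$

This maps $[-1,1]^m$ onto $[1,R]^m\times\{1\}$.

Create a state $s_f$ for each register $f$. Choose $\Phi(s_f)$ so that $w(z)\cdot\Phi(s_f)$ is the initial value of $f$. Let $M\ge1$ bound the absolute values of these payoffs.

We attach to each $s_f$ a gadget that leads, in exactly $\ell$ steps, to register states or absorbing states. Here $\ell$ is a constant, and lengths are equalised by private delay states. Write $f^t$ for the content of $f$ after $t$ rounds, and $h_f^t$ for the support function at $s_f$ with $\ell t$ steps remaining. For a suitable $\kappa>0$, we maintain the following invariant, which holds for $t=0$:

$$h_f^t(w(z))=\kappa^tf^t(z)\ \text{ on }[-1,1]^m,\quad\text{and the guarantee vectors at }s_f\text{ lie in }[-M,M]^n.\tag{3}$$

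The second part implies that $h_f^t$ is $M$-Lipschitz in each coordinate of $w$.

Operations (P1) and (P2) are realised by (G1) and (G2). For the others we use the penalty

$$P_j(w)=\max(0,\ w_n-w_j,\ w_j-Rw_n).$$

This is the support function of a choice among three absorbing states. When $w_n=1$, it is the distance from $w_j$ to $[1,R]$.

*Operation (P3).* To minimise over variable $j$, form $\hat h=h+MP_j$. Apply (G3) twice, with $h'=0$ and $J_j=[\underline p,\overline p]$. For $i\ne j$, take $J_i=\{\underline p\}$ the first time and $J_i=\{\overline p\}$ the second time. Up to a positive factor, the result is

$$\min_{\lambda\in[1/R,R]}\hat h(w_1,\dots,\lambda w_j,\dots,w_n).$$

For $w=w(z)$, the values $\lambda w_j$ cover $[1,R]$. By the Lipschitz bound, the minimum is attained with $\lambda w_j\in[1,R]$, where the penalty vanishes. This realises (P3).

*Operation (P4).* Here $n=2$ and $R=2$, and we may use arbitrary coins. With $h'=0$ and singleton sets $J_i$, gadget (G3) rescales the two coordinates by arbitrary positive rationals, up to a common factor.

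Put $M'=M/(\alpha(1-\alpha))$, $\hat h=h+M'P_1$ and $\hat h'=h'+M'P_1$. Rescale the first branch by $(\frac1\alpha,\frac2\alpha)$ and the second by $(\frac1{1-\alpha},\frac2{2-\alpha})$. Join them by (G3) with $J_1=[\frac\alpha2,\frac{1+\alpha}2]$ and $J_2=\{\frac\alpha2\}$. At the weight $(\omega,1)$, with $\omega\in[1,2]$, we obtain

$$\min_{p\in J_1}\ \hat h(\omega',1)+\hat h'(\omega'',1),\qquad\omega'=\frac{p\,\omega}\alpha,\quad\omega''=\frac{(1-p)\,\omega}{1-\alpha}.$$

We always have $\alpha\omega'+(1-\alpha)\omega''=\omega$. Conversely, every such pair in $[1,2]^2$ arises from some $p\in J_1$.

As $p$ moves towards $\alpha$, both $\omega'$ and $\omega''$ move towards $\omega$. While one of them is outside $[1,2]$, the penalties decrease at rate at least $M'\omega$. Meanwhile $h+h'$ changes at rate at most $M\omega/\alpha+M\omega/(1-\alpha)=M'\omega$. So the minimum is attained in $[1,2]^2$. Since $w(\cdot)$ is affine, this realises (P4).

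Each gadget has constantly many states and realises its operation with some positive factor. If that factor is normalised to $1$, inputs in $[-M,M]^n$ give outputs in $[-M'',M'']^n$, for a computable $M''$ common to all gadgets. Choose $\kappa\le M/M''$ below all the factors, and lower every factor to $\kappa$. All four operations are positively homogeneous, so (3) follows by induction. The non-absorbing inner states of the gadgets get payoff $0$.

Put $K=\ell t^*$ and $w=w(z^*)$. The test succeeds iff, at the output state with horizon $K$, some guarantee vector $g$ satisfies $w\cdot g\ge0$.

**Step 4: reachability predicates.** Add an absorbing state for each subset of $\{1,\dots,n\}$. Let $T_i$ consist of those whose subset contains $i$. To *stop with marginals* $(p_i)_i$ means to move to one of these states, including each $i$ independently with probability $p_i$.

Put $\chi_i=1$ and $\beta_i=1/(2nw_i)$ for $i<n$. Put $\chi_n=-1$ and $\beta_n=(n-1)/(2n)$. Then $\sum_i\chi_iw_i\beta_i=0$. Choose a rational $\mu>0$ such that all numbers $\beta_i\pm2\mu\Phi_i(s)$ lie in $[0,1]$.

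Replace each state $s$ of Step 3 by three states:

- $s^1$ stops with probability $\frac12$, with marginals $\beta_i+\chi_i\mu\Phi_i(s)$, and otherwise moves to $s^2$;
- $s^2$ stops with probability $\frac12$, with marginals $\beta_i-2\chi_i\mu\Phi_i(s)$, and otherwise moves to $s^3$;
- $s^3$ has the actions and intervals of $s$, leading to the first copies of the successors.

Call this model, started in the first copy of the output state, the *main part*. Its strategies and natures correspond to those of Step 3. The contributions of $\Phi(s)$ at $s^1$ and $s^2$ cancel, except when the deadline falls between them. With $\tau=2^{-2K-1}$, the probability of reaching $T_i$ within $3K+1$ steps is therefore

$$(1-\tau)\beta_i+\tau\chi_i\mu\,\mathbb E^{\sigma,\pi}[\Phi_i(s_K)].$$

With the signs of (1), the guarantee vectors $v$ of the main part are thus given by

$$v_i=(1-\tau)\chi_i\beta_i+\tau\mu\,g_i.\tag{4}$$

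In particular, $w\cdot v=\tau\mu\,w\cdot g$.

Finally, add an initial state that enters the main part with probability $\frac13$ and an *exchange state* with probability $\frac23$. The exchange state has one action for each vertex $u$ of the polytope $Q=\{u\in[-1,1]^n\mid w\cdot u=0\}$. This action stops with marginals $(1+\chi_iu_i)/2$.

With $k=3K+2$, the guarantee vectors of the whole model are $(v+u+\chi)/3$, where $u\in Q$. So (1) is satisfiable iff $v+u\ge0$ for some such $v$ and $u$. This condition implies $w\cdot v\ge0$. Conversely, suppose $w\cdot v\ge0$. Since $v\in[-1,1]^n$, the segment from $-v$ to $\mathbf 1$ meets $Q$ in a point $u\ge-v$.

Hence (1) is satisfiable iff the test succeeds. The number $\tau$ does not occur in the instance, and all numbers that do occur have polynomial bit length. ∎

### A.4 From Machines to Programs

*Proof of Proposition 3.* We first encode a computation as an expansion of the number $5/6$.

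**The computation table.** Number the possible cell contents, including the control state when the head is present, as $0,\dots,q-1$, with $0$ the blank. Encode a triple of adjacent contents $(\gamma,\gamma',\gamma'')$ by the *digit* $q^2\gamma+q\gamma'+\gamma''$.

Let $F_0(d)$ and $F_1(d)$ be the possible next contents of the middle cell of the digit $d$. They coincide unless that cell holds a branching state. Call $d$ *universal* if this state is universal. We have $F_0(0)=F_1(0)=0$. Add one more digit $q^3$, which both $F_0$ and $F_1$ map to the initial content of cell $1$.

A *play* is a sequence $\gamma_1,\gamma_2,\dots$ with $\gamma_t\in\{F_0(d_t),F_1(d_t)\}$. Here $\gamma_t=0$ for $t\le0$, and

$$d_1=q^3,\qquad d_t=q^2\gamma_{t-N-1}+q\gamma_{t-N}+\gamma_{t-N+1}\quad(t\ge2).$$

The head never moves left of cell $1$ and never reaches cell $N$. So the consecutive blocks of length $N$ of a play are the configurations of a branch of $\mathcal T$. That branch accepts iff $\gamma_t=0$ for all $t$ with $N^2-N\le t\le N^2$.

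**The expansion.** Put

$$B=6q^3,\qquad\theta=B^{-N},\qquad\delta=B+q+q^2/B,\qquad c(d,\gamma)=5(d-\theta\delta\gamma).$$

Since $N\ge4$, we have $c(d,\gamma)\in[5d-1,5d]$. Hence

$$|c(d,\gamma)|\le B-1,\qquad|c(d,\gamma)-c(d',\gamma')|\ge4\quad\text{for }d\ne d'.\tag{5}$$

For a play, let $d_j^{[t]}$ be the value of $d_j$ when all symbols after $\gamma_t$ are replaced by $0$. Define

$$x_t=5\sum_{j\ge1}B^{-j}d^{[t]}_{t+j}\ \in[0,1].$$

We have $d_t^{[t-1]}=d_t$. The symbol $\gamma_t$ enters $d_{t+N-1}$, $d_{t+N}$ and $d_{t+N+1}$ with coefficients $1$, $q$ and $q^2$. It follows that

$$x_0=\tfrac56,\qquad x_t=Bx_{t-1}-c(d_t,\gamma_t),\qquad x_{N^2}=0\iff\text{the branch accepts}.\tag{6}$$

**Part 1: two variables.** Now $F_0=F_1$. Let $D=\{c(d,F_0(d))\mid0\le d\le q^3\}$ and

$$U_L=\Big\{\sum_{t=1}^LB^{-t}c_t\ \Big|\ c_1,\dots,c_L\in D\Big\}.$$

Write $\rho=B^{-L}$. Then $0\in U_L$ and $U_{2L}=U_L+\rho U_L$. By (5), $u+\rho z\in[-1,1]$ for all $u\in U_L$ and $z\in[-1,1]$.

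Call a pair $(g^+,g^-)$ of $2$-Lipschitz functions on $[-1,1]$ an *$L$-pair* if

$$g^\pm(u+\rho z)=(u+\rho z)^2-\rho^2(z^2\mp2z)\qquad(u\in U_L,\ z\in[-1,1]).\tag{7}$$

Such functions vanish at $0$, so they take values in $[-2,2]$.

*A $1$-pair.* Define

$$g^\pm(x)=\max_{c\in D}\Big(x^2-B^{-2}\big((Bx-c\mp1)^2-1\big)\Big).\tag{8}$$

Each function under the maximum is affine, with slope $2(c\pm1)/B\in[-2,2]$. Let $x=(c+z)/B$ with $c\in D$ and $|z|\le1$. Then $|Bx-c\mp1|\le2$, whereas $|Bx-c'\mp1|\ge2$ for every other $c'\in D$, by (5). So the maximum is attained at $c$, and (7) holds for $L=1$.

*Doubling.* Given an $L$-pair, put $\varepsilon=\rho^2$ and

$$\tilde g^\pm(x)=\min_y\Big(\varepsilon g^\pm(y)+\max\big(g^+(x)-2\varepsilon y,\ g^-(x)+2\varepsilon y\big)\Big).\tag{9}$$

We claim that this is a $2L$-pair. Both functions are $2$-Lipschitz, being minima of maxima of functions that are $2$-Lipschitz in $x$.

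Let $x=u+\rho x'$ and $x'=u'+\rho z$, with $u,u'\in U_L$ and $|z|\le1$. By (7), the maximum in (9) equals

$$x^2-\varepsilon x'^2+2\varepsilon|x'-y|.$$

Since $g^\pm$ is $2$-Lipschitz, the minimum over $y$ is attained at $y=x'$. Applying (7) at $x'$ gives

$$\tilde g^\pm(x)=x^2-\varepsilon x'^2+\varepsilon\big(x'^2-\varepsilon(z^2\mp2z)\big)=x^2-\rho^4(z^2\mp2z).$$

This proves the claim.

*Multiplication.* Formulas (8) and (9) multiply functions by numbers that are too long to be written in the program. We store a number $\eta\in[0,1]$ as the function $\eta x$. For any function $\phi$ of $y$ with values in $[-1,1]$,

$$\eta\,\phi(y)=\min_x\big(\eta x+\max(0,\phi(y)-x)\big),\tag{10}$$

because the minimum is attained at $x=\phi(y)$. We keep every register in two mirror copies, one in the variable $x$ and one in $y$. Then (10) and its mirror image are terms.

Applying (10) to $g^\pm/2$ and to $\pm y$ makes (9) a term. Applying it to $\eta y$ squares a stored number. The affine functions in (8) have coefficients that are polynomials in $\theta$ of degree at most $2$. They are non-negative combinations of the functions $\theta^i\cdot(\pm1)$ and $\theta^i\cdot(\pm x)$. So (8) is a term too, of size polynomial in $q$.

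*The program.* It stores numbers $\theta$ and $\varepsilon$, initially $B^{-4}$ and $B^{-2}$, and functions $g^\pm$, initially $0$.

- The first rules square $\theta$, keep $\varepsilon$, and set $g^\pm$ by (8) with the current $\theta$.
- The second rules keep $\theta$, square $\varepsilon$, and update $g^\pm$ by (9).

Property (5) holds for every $0<\theta\le B^{-4}$, so all registers stay within $[-2,2]$. Round $H-1$ uses $\theta=B^{-2^H}=B^{-N}$ and produces the $1$-pair above. The next $2H$ rounds produce an $L$-pair with $L=4^H=N^2$.

By (6), $x_0=u+B^{-L}x_L$ for some $u\in U_L$. Hence

$$g^-(\tfrac56)=\tfrac{25}{36}-B^{-2L}\big(x_L^2+2x_L\big).$$

Since $x_L\ge0$, we have $g^-(\frac56)\ge\frac{25}{36}$ iff $x_L=0$, that is, iff $\mathcal T$ accepts. This is the required test.

**Part 2: one variable.** Call a function $f$ on $[-1,1]$ *admissible* if it is $2$-Lipschitz and $f(x)\le x^2$. Its *contact set* is $\mathrm{Con}(f)=\{x\mid f(x)=x^2\}$. The maximum and the average of two admissible functions are admissible. Their contact sets are the union and the intersection of the two contact sets, respectively.

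For admissible $f$, let $\bar f$ be its continuous extension to $\mathbb R$ with slope $-2$ left of $-1$ and slope $2$ right of $1$. Then $\bar f(y)<y^2$ for $|y|>1$.

For $|c|\le B-1$, put $e_c(x)=2|(B-1)x-c|$. By definition,

$$(f\,\square_{1/B}\,e_c)(x)=\min\big\{f(x')+2|Bx-c-x'|\ \big|\ |x'|\le1,\ |Bx-x'|\le B-1\big\}.$$

The point $x'$ of $[-1,1]$ nearest to $Bx-c$ is feasible. It is optimal because $f$ is $2$-Lipschitz. So the minimum is $\bar f(Bx-c)$. Define

$$\Pi_cf(x)=B^{-2}\big(\bar f(Bx-c)+2Bcx-c^2\big)=x^2-B^{-2}\big((Bx-c)^2-\bar f(Bx-c)\big).$$

Its Lipschitz constant is at most $2(1+|c|)/B\le2$. Thus $\Pi_cf$ is admissible, and

$$x\in\mathrm{Con}(\Pi_cf)\iff Bx-c\in\mathrm{Con}(f).\tag{11}$$

*The program.* It has a register $f$, initially $0$, and registers for $\pm\theta$, $\pm\theta x$ and $\pm\theta^2$, initially with $\theta=1$. The first rules keep $f$ and scale the other registers so that $\theta$ is divided by $B$. After $N$ rounds, $\theta=B^{-N}$. The second rules keep $\theta$ and set

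$$f\ \leftarrow\ \max_d\ \mathrm{op}_d\big(\Pi_{c(d,F_0(d))}f,\ \Pi_{c(d,F_1(d))}f\big),$$

where $\mathrm{op}_d$ is the average if $d$ is universal, and the maximum otherwise. This is a term of size polynomial in $q$.

Let $f_j$ be the content of $f$ after $j$ applications of the second rules. Each $f_j$ is admissible. The digit $0$ ensures that $f_j(0)=0$, so all registers stay within $[-2,2]$.

View a play as a game in which the universal player chooses $\gamma_t$ when $d_t$ is universal, and the existential player chooses otherwise. We claim that, for every partial play $\gamma_1,\dots,\gamma_t$ with $t\le N^2$, we have $x_t\in\mathrm{Con}(f_{N^2-t})$ iff the existential player can force $x_{N^2}=0$.

For $t=N^2$ this holds because $\mathrm{Con}(f_0)=\{0\}$. For smaller $t$, (5) and (6) give $|Bx_t-c(d,\gamma)|\ge3$ whenever $d\ne d_{t+1}$. By (11), only the digit $d_{t+1}$ can produce contact at $x_t$. It does so iff both possible values of $x_{t+1}$ lie in $\mathrm{Con}(f_{N^2-t-1})$ in the universal case, or at least one of them does in the other case. The claim follows by backward induction.

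For $t=0$, the claim says that $f_{N^2}(\frac56)\ge\frac{25}{36}$ iff $\mathcal T$ accepts. ∎

### A.5 The Main Results

*Proof of Theorem 1.* The upper bounds follow from Proposition 1, since $k$ is at most linear in the input size when written in unary, and at most exponential when written in binary.

For the lower bounds, fix a machine for a language in the relevant class. Given an input word, we can build in polynomial time a machine $\mathcal T$ in normal form that writes this word and simulates the fixed machine on it, with polynomial overhead.

For part 1, $\mathcal T$ is deterministic and runs for at most $2^H-2$ steps. For EXPTIME, $H$ is polynomial in the length of the word. For 2EXPTIME, $H$ is exponential and so has polynomially many bits. Propositions 3(1) and 2 give an equivalent query with three predicates that uses only the prescribed coins. Its step bound is at most $H$ times a polynomial. It can thus be written in unary in the first case and in binary in the second. For $n>3$, repeat the first predicate.

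For part 2, we use that PSPACE equals alternating polynomial time and EXPSPACE equals alternating exponential time [5]. So $N$ is polynomial or exponential, respectively. Propositions 3(2) and 2 give an equivalent query with two predicates, whose step bound is at most $N^2$ times a polynomial. ∎

*Proof of Corollary 1.* In an acyclic IMDP, every reachability predicate can be given the step bound $|S|$. This yields the upper bounds. For the lower bounds, unroll the hard unary instances for $k$ steps and make the last layer absorbing. ∎

*Proof of Theorem 2, lower bound.* Fix a deterministic machine that halts at once, and let $H$ grow. Take the main part of the IMDP built from the test of Proposition 3(1). Its structure does not depend on $H$, which enters only through the initial values of the two clocks. So it has $O(1)$ states and actions and numbers of $O(\log H)$ bits, and its step bound is $\Theta(H)$.

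Let $L=4^H$ and $\rho=B^{-L}$. By (7), the final $g^-$ is affine near each $u\in U_L$, with slope $2u-2\rho$. By (5), different digit strings give different points $u$. Hence $g^-$ has at least $2^L$ different slopes.

By (3) and (4), the support function of the achievable set at $w(z)$ is a positive multiple of $g^-(z_1)$ plus an affine function of $z$. It is also the maximum of the affine functions $w(z)\cdot v$, taken over the vertices $v$. There are therefore at least $2^{4^H}=2^{2^{\Omega(k)}}$ vertices. ∎
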